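# Coresets for Linear Facilities by Random Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Feldman, Fiat and Sharir (FOCS 2006). For fixed $k$ and $d$, and any $n$ points in $\mathbb{R}^d$, we compute in $O(n)$ time a weighted subset of size $O(\varepsilon^{-2}\log^3 n)$. With probability at least $1/2$, it preserves up to a factor $1\pm\varepsilon$ the sum of distances to any $k$ lines and points, and to any single flat. The same subset serves for squared distances and for regression distances. The algorithm ranks the points by testing them against random samples of constant size, and keeps the $i$th point with probability proportional to $1/i$. All the geometry is contained in a pigeonhole argument about a constant number of points.

## 1 Introduction

A *coreset* of a point set $P$ is a small weighted subset on which every candidate solution of a fitting problem costs about as much as it does on $P$. Feldman, Fiat and Sharir [5] gave the first coresets for problems in which the facilities are lines or flats. Their construction starts from a bicriteria approximation, taken from a companion manuscript, and places an exponential grid around each of its flats. It then recurses on the dimension until the points are collinear, and recurses on $k$ to build coresets for weighted facilities. We obtain their main theorem by a different algorithm, which uses none of these steps.

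**Linear facilities.** Fix integers $k\ge1$ and $1\le j\le d-1$. Constants in $O(\cdot)$ depend only on $k$ and $d$. A *line query* is a nonempty union of at most $k$ facilities, each a line or a point in $\mathbb{R}^d$. A *flat query* is a single flat of dimension at most $j$. Let $V$ be either $\mathbb{R}^d$ or the $x_d$-axis. For a query $Y$, put

$$\operatorname{dist}_V(x,Y)=\min\{\|v\| : v\in V,\ x+v\in Y\},$$

with value $\infty$ if there is no such $v$. The two choices of $V$ give the Euclidean distance and the regression distance. We call each $f=\operatorname{dist}_V(\cdot,Y)$ a *distance function*.

**$(k,j,\varepsilon)$-Coresets.** Let $P\subset\mathbb{R}^d$ have $n\ge2$ points, and let $\mathcal S\subseteq P$ carry positive weights $w$. For a function $g$, write $g(P)=\sum_{p\in P}g(p)$ and $g(\mathcal S)=\sum_{p\in\mathcal S}w(p)g(p)$. As in [5], $\mathcal S$ is a *$(k,j,\varepsilon)$-coreset* if

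$$(1-\varepsilon)\,g(P)\le g(\mathcal S)\le(1+\varepsilon)\,g(P) \tag{1.1}$$

for both $g=f$ and $g=f^2$, for every distance function $f$. When $g(P)=\infty$ we require $g(\mathcal S)=\infty$.

**Results.** Theorem 3.1 of [5] computes, in $O(n)$ time and with probability at least $1/2$, a $(k,j,\varepsilon)$-coreset of size $\varepsilon^{-d-k}(\log n)^{O(j^2)+2k-1}$. Theorem 3.3 below does so with size $O(\varepsilon^{-2}\log^3n)$. This is within their bound for all parameters: $d+k\ge3$, and their bicriteria step alone contributes a factor $\log^{j+2}n$. Our time bound does not depend on $\varepsilon$. We use the real RAM, with uniform random integers in $\{1,\dots,i\}$, $i\le n$, at unit cost. The constants are large, and no claim of practicality is made.

**Tools.** We use three textbook facts, none of which concerns coresets or facilities.

**T1** *Quantifier elimination* [12]. Any first-order formula over the reals, built from polynomial inequalities with integer coefficients, can be effectively converted into an equivalent formula without quantifiers.

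**T2** *Sign patterns* [11, Theorem 6.2.1]. For fixed $D$ and $t$, any $N$ real polynomials of degree at most $D$ in $t$ variables realize $O(N^t)$ sign vectors in $\{-,0,+\}^N$.

**T3** *Random signs* [10]. Let $U\subset\mathbb{R}^n$ be a finite nonempty set of vectors of norm at most $\rho$, and let $\xi$ be uniform in $\{\pm1\}^n$. Then $\mathbb E\max_{u\in U}|\langle\xi,u\rangle|\le\rho\sqrt{2\ln(2|U|)}$.

**Related Work.**

*Sensitivity sampling.* The simplest earlier proofs that we know use sensitivities, introduced by Langberg and Schulman [9] and connected to range spaces by Feldman and Langberg [6]. In this way Varadarajan and Xiao [14, 15] obtain coresets of size $O(\varepsilon^{-2}\log^2n)$ for $k$ lines under the Euclidean distance, which is one logarithm smaller than ours. There are two routes to their sensitivity bound. One repeatedly peels off certificates for the $k$-line center problem, which exist by a theorem of Agarwal, Procopiuc and Varadarajan [1]. The other projects $P$ onto an approximate solution and applies the weighted-facility bound of Feldman and Schulman [8]. The second route is carried out in [7, Section 6.4], with running time $n(\varepsilon^{-1}\log n)^{O(1)}$. Both routes solve a geometric problem on the whole input before sampling. Here no such problem is solved, and sensitivities appear only in the analysis.

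*Domination.* For Euclidean line queries, Lemma 2.2 is a weak form of the certificate theorem of [1], and the idea of moving the points onto a line and subdividing that line comes from there. We prove the weak form directly. For positive semidefinite matrices, Basu, Kothari, Liu and Meka [2] derive sparsification from the analogous hypothesis, that every large subfamily has a member dominated by the rest. They also argue with random subsets. Estimating importance against a uniform sample was used for leverage scores by Cohen et al. [3].

*The sampling step.* Section 3 combines the ranges of [6] with standard symmetrization for function classes that have a square-integrable envelope [13]. The parts of this paper that we have not seen elsewhere are the ranking procedure of Section 2.3 and the short proof of Lemma 2.2.

**Why two tests?** Say that a tuple of points *dominates* $p$ if every query that is close to the whole tuple is also close to $p$. Let $h(p)$ be the probability that a random tuple of constant length, drawn from a set of $i$ points, dominates $p$. Then $p$ pays at most an $O(1/(i\,h(p)))$ fraction of the cost of any query. So we would like to find a point with large $h(p)$, give it rank $i$, and remove it.

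To do this in constant time, we draw random points until one passes *two* independent tests. A point with small $h(p)$ may slip through, but only with probability $h(p)^2$. This cancels the factor $1/h(p)^2$ that the point contributes to the variance of the final sample.

Section 2 shows that dominated points are plentiful and analyzes the ranking. Section 3 samples from the ranking and proves the theorem.

## 2 Domination and Ranking

### 2.1 Points on a line

**Lemma 2.1.** *From any multiset of $2^{k+1}$ collinear points one can select $k+2$ members $x_0,\dots,x_k,x$ such that*

$$\|x-x_b\|\le\|x_a-x_b\|\qquad\text{for all }0\le a<b\le k.$$

*Proof.* Sort the members along the line. In round $a=0,\dots,k$, split the survivors into a left half and a right half of equal cardinality. Discard the half that spans the longer segment, breaking ties arbitrarily, and let $x_a$ be its outermost member. The distance from $x_a$ to any survivor is at least the length of the discarded segment, and hence at least the distance between any two survivors. Let $x$ be the one member left after round $k$. For $a<b$, both $x_b$ and $x$ survive round $a$, which gives the inequality. □

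### 2.2 Points in $\mathbb{R}^d$

Let $y$ be a single flat, and let $\varphi=\operatorname{dist}_V(\cdot,y)$. Then

$$\varphi(x+v)\le\varphi(x)+\|v\|\qquad\text{for }v\in V, \tag{2.1}$$

$$\varphi\Big(\sum_t\lambda_tx_t\Big)\le\sum_t|\lambda_t|\,\varphi(x_t)\qquad\text{if }\sum_t\lambda_t=1\text{ and all }\varphi(x_t)<\infty. \tag{2.2}$$

The first is the triangle inequality. The second holds because $x_t+v_t\in y$ for all $t$ implies $\sum\lambda_tx_t+\sum\lambda_tv_t\in y$.

**Domination.** Put $c=\max\{7,d+1\}$ and $m=k2^{k+2}+d+1$. A tuple $R$ of points *dominates* a point $p$ if

$$f(p)\le c\,\max_{q\in R}f(q)\qquad\text{for every distance function }f.$$

**Lemma 2.2.** *In any sequence of $m+1$ points of $\mathbb{R}^d$, some point is dominated by the other $m$.*

*Proof.* Suppose not. Then the points are distinct, and each point $p$ has a *witness*, namely a distance function $f_p$ with

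$$f_p(p)>c\,r_p,\qquad\text{where } r_p=\max_{q\ne p}f_p(q)<\infty.$$

By the choice of $m$, one of the following two cases occurs.

***(i)*** *Some $d+2$ points have witnesses that come from flat queries.* These points are affinely dependent. Let $p$ be one whose coefficient in a dependence is largest in absolute value. Then $p$ is an affine combination of the other $d+1$, with coefficients in $[-1,1]$. By (2.2), $f_p(p)\le(d+1)r_p$, a contradiction.

***(ii)*** *Some $k2^{k+1}+1$ points have witnesses that come from line queries, all with the same $V$.* Among these points, let $z$ have the smallest $r_z$. Each of the other $k2^{k+1}$ satisfies $f_z(q)\le r_z$, so $2^{k+1}$ of them are within $V$-distance $r_z$ of a single facility. Let $\ell$ be a line containing that facility. For each of these $2^{k+1}$ points $q$, choose $q'\in\ell$ with $q'-q\in V$ and $\|q'-q\|\le r_z$.

Apply Lemma 2.1 to the images $q'$. It selects distinct points $q_0,\dots,q_k,p$ with

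$$\|p'-q_b'\|\le\|q_a'-q_b'\|\qquad\text{for all }a<b. \tag{2.3}$$

Now use the witness of $p$. It has at most $k$ facilities, and $f_p\le r_p$ at all of $q_0,\dots,q_k$. Hence some facility $y$ is within $V$-distance $r_p$ of two points $q_a,q_b$ with $a<b$. Let $\varphi=\operatorname{dist}_V(\cdot,y)$. Since $r_z\le r_p$, (2.1) gives $\varphi(q_a'),\varphi(q_b')\le2r_p$.

By (2.3) and collinearity, $p'=\lambda q_a'+(1-\lambda)q_b'$ for some $|\lambda|\le1$. So $\varphi(p')\le6r_p$ by (2.2). Using (2.1) once more, $f_p(p)\le\varphi(p)\le7r_p$, a contradiction. □

### 2.3 The construction of the ranking

**Costs and sensitivities.** Each distance function $f$ gives three *cost functions*: $f$, $f^2$, and the indicator $\mathbf 1[f=\infty]$. The indicator is needed only for infinite regression distances. If $R$ dominates $p$, then every cost function $g$ satisfies

$$g(p)\le c^2\sum_{q\in R}g(q). \tag{2.4}$$

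Let $\mathcal G$ be the set of cost functions with $0<g(P)<\infty$. The *sensitivity* [9] of $p\in P$ is

$$\sigma(p)=\sup_{g\in\mathcal G}\frac{g(p)}{g(P)}.$$

It is at most $1$. It is positive, because $\mathcal G$ contains the Euclidean distance to a point outside $P$.

**Testing domination.** A line query is a union of $k$ sets $o_t+\mathbb{R}u_t$, and a flat query is a set $o+\operatorname{span}(u_1,\dots,u_j)$, where the vectors are arbitrary and may vanish or repeat. Thus a distance function is given by one of four types (the kind of query and $V$) and a vector $\theta$ of $O(1)$ reals. For each type, "$f(x)\le r$" is a fixed first-order formula in $x,\theta,r$.

Domination says that for all four types, all $\theta$ and all $r$, if $f(q)\le r$ for every $q\in R$, then $f(p)\le cr$. For $m$-tuples $R$, T1 turns this into a fixed Boolean combination of polynomial inequalities in the coordinates of $p$ and $R$. So domination can be tested in $O(1)$ time.

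**Algorithm** RANK$(P)$
**Input:** A set $P$ of $n$ points in $\mathbb{R}^d$.
**Output:** An ordering $p_1,\dots,p_n$ of $P$.

```
1  Q ← P
2  for i ← n downto 1
3     do repeat draw p ∈ Q and R, R' ∈ Q^m, uniformly and independently
4        until both R and R' dominate p
5        p_i ← p;  Q ← Q \ {p}
6  return p_1, ..., p_n
```

The tuples may contain repetitions, and may contain $p$. Call one execution of lines 3–4 a *trial*. Keeping $Q$ in an array, each trial and each deletion takes $O(1)$ time.

**Lemma 2.3.** *The expected number of trials is at most $(m+1)^2n$. Moreover, with $K=c^2m(m+1)$,*

$$\mathbb E\big[\sigma(p_i)^2\big]\le K^2/i^2\qquad\text{for }i=1,\dots,n.$$

*Proof.* Condition on the set $Q$ at the start of iteration $i$, so that $|Q|=i$. For $p\in Q$, let $h(p)$ be the probability that a uniform $R\in Q^m$ dominates $p$.

Among $m+1$ independent uniform points of $Q$, one is dominated by the rest, by Lemma 2.2. By symmetry, the first one is dominated with probability at least $1/(m+1)$. That is, $\frac1i\sum_{p\in Q}h(p)\ge\frac1{m+1}$. By Cauchy–Schwarz, a trial succeeds with probability

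$$\alpha=\frac1i\sum_{p\in Q}h(p)^2\ge\frac1{(m+1)^2}.$$

This proves the first claim.

For $g\in\mathcal G$, inequality (2.4) holds with probability at least $h(p)$, and its right side is always nonnegative. Taking expectations over $R$,

$$h(p)\,g(p)\le c^2m\,g(Q)/i\le c^2m\,g(P)/i.$$

Hence $h(p)\sigma(p)\le c^2m/i$. Since $p_i=p$ with probability $h(p)^2/(i\alpha)$,

$$\mathbb E\big[\sigma(p_i)^2\mid Q\big]=\frac1{i\alpha}\sum_{p\in Q}h(p)^2\sigma(p)^2\le\frac1\alpha\Big(\frac{c^2m}{i}\Big)^2\le\frac{K^2}{i^2}.\qquad\square$$

## 3 Coresets for Linear Facilities

It remains to sample from the ranking. Below, $B$ is a sufficiently large constant that depends only on $k$ and $d$.

**Algorithm** RANKED-CORESET$(P,\varepsilon)$
**Input:** A set $P$ of $n$ points in $\mathbb{R}^d$, and $0<\varepsilon\le1$.
**Output:** With probability at least $1/2$, a $(k,j,\varepsilon)$-coreset for $P$.

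```
1  p_1, ..., p_n ← RANK(P)
      (* give up if more than 6(m+1)²n trials are needed *)
2  s ← ⌈B ε⁻² log² n⌉
3  for i ← 1 to n, independently
4     do w_i ← max{1, i/s} with probability min{1, s/i}, and 0 otherwise
5  return S = {p_i : w_i > 0}, where p_i has weight w_i
```

The analysis needs two routine lemmas. For a cost function $g$ and a real $\tau\ge0$, define the *range*

$$A(g,\tau)=\{p\in P: g(p)>\tau\,\sigma(p)\}.$$

Let $\mathcal A$ be the family of all ranges. It depends on $P$, but not on any random choice.

**Lemma 3.1.** $|\mathcal A|\le n^{O(1)}$.

*Proof.* There are twelve types of cost functions. For each type, "$g(x)>r$" is a fixed first-order formula in $x,\theta,r$, and by T1 it is decided by the signs of $O(1)$ fixed polynomials. Substitute $x=p$ and $r=\tau\sigma(p)$ for each $p\in P$, treating $\sigma(p)$ as a constant. We get $O(n)$ polynomials of bounded degree in the $O(1)$ variables $(\theta,\tau)$, whose signs determine the range. Now apply T2. □

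The next lemma is a form of Nemirovski's inequality; see [4].

**Lemma 3.2.** *Let $X_p$, $p\in P$, be independent random variables with mean zero and finite variance. Then*

$$\mathbb E\max_{A\in\mathcal A}\Big|\sum_{p\in A}X_p\Big|\le2\Big(\ln(2|\mathcal A|)\sum_{p\in P}\mathbb E X_p^2\Big)^{1/2}.$$

*Proof.* Let $X'$ be an independent copy of $X$, and put $\Delta=X-X'$. By Jensen's inequality, replacing $X$ by $\Delta$ does not decrease the left side. The $\Delta_p$ are independent and symmetric, so multiplying them by independent random signs leaves their joint distribution unchanged. Given $\Delta$, apply T3 to the vectors $(\Delta_p\mathbf 1[p\in A])_{p\in P}$, for $A\in\mathcal A$. This bounds the expectation over the signs by $\|\Delta\|\sqrt{2\ln(2|\mathcal A|)}$. Finally, $\mathbb E\|\Delta\|\le(2\sum_p\mathbb EX_p^2)^{1/2}$. □

**Theorem 3.3.** *Let $k\ge1$ and $1\le j\le d-1$ be constants, let $P$ be a set of $n\ge2$ points in $\mathbb{R}^d$, and let $0<\varepsilon\le1$. Then* RANKED-CORESET$(P,\varepsilon)$ *runs in $O(n)$ time and, with probability at least $1/2$, returns a $(k,j,\varepsilon)$-coreset for $P$ of size $O(\varepsilon^{-2}\log^3n)$.*

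*Proof.* The time bound follows from the limit on the number of trials. For the rest, we analyze the algorithm without this limit, and count exceeding it as a failure. Put

$$X_{p_i}=(w_i-1)\,\sigma(p_i),\qquad Z=\max_{A\in\mathcal A}\Big|\sum_{p\in A}X_p\Big|.$$

We first show that $Z$ bounds the relative error of every $g\in\mathcal G$. Since $0\le g(p)/g(P)\le\sigma(p)$, we have

$$\frac{g(p)}{g(P)}=\int_0^1\sigma(p)\,\mathbf 1\big[p\in A(g,\,t\,g(P))\big]\,dt.$$

Take $p=p_i$, multiply by $w_i-1$, and sum over $i$. The resulting integrand has absolute value at most $Z$, so

$$|g(\mathcal S)-g(P)|\le Z\,g(P)\qquad\text{for all }g\in\mathcal G. \tag{3.1}$$

Next we bound $\mathbb EZ$. The $w_i$ are independent of one another and of the ranking, with mean $1$ and variance at most $i/s$. Apply Lemma 3.2 with the ranking fixed, and then average over the ranking, using Jensen's inequality and Lemma 2.3. With $H_n=\sum_{i=1}^n1/i$, this gives

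$$\mathbb EZ\le2\Big(\ln(2|\mathcal A|)\sum_{i=1}^n\frac is\cdot\frac{K^2}{i^2}\Big)^{1/2}=2K\Big(\frac{H_n\ln(2|\mathcal A|)}{s}\Big)^{1/2}.$$

By Lemma 3.1 the right side is $O(\log n/\sqrt s)$, which is at most $\varepsilon/6$ when $B$ is large enough. Also, $\mathbb E|\mathcal S|\le sH_n$.

By Markov's inequality, each of the following events has probability at most $1/6$:

- $Z\ge\varepsilon$;
- $|\mathcal S|>6sH_n$;
- RANK needs more than $6(m+1)^2n$ trials.

So with probability at least $1/2$ none of them occurs. In that case the algorithm does not give up, and $|\mathcal S|=O(\varepsilon^{-2}\log^3n)$.

To verify (1.1) in that case, let $f$ be a distance function and let $g\in\{f,f^2\}$. If $0<g(P)<\infty$, then (3.1) applies. If $g(P)=0$, then $g(\mathcal S)=0$, because $\mathcal S\subseteq P$. If $g(P)=\infty$, then $\mathbf 1[f=\infty]$ belongs to $\mathcal G$. Since $Z<1$, (3.1) applied to this indicator shows that $\mathcal S$ contains a point where $f=\infty$, and so $g(\mathcal S)=\infty$. □
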